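# The Exact Greedy Ratio for Candidate Generation and Promotion

Claude

*Autonomous unpublished manuscript*

In the candidate generation and promotion (CGP) problem, a platform selects $K$ contents and divides one promotion budget among them. The value of a candidate set is submodular, so greedy selection earns at least $1-1/e\approx0.632$ of the optimum. We ask how much greedy selection can actually lose on this problem. For arbitrary concave rewards and every $K$, we prove that it earns at least a fraction $\rho=0.728\ldots$ of the optimum, where $1-\rho$ is the fixed point of an explicit function. No larger constant is valid, even for capped linear rewards. The result also determines the greedy ratio of the cardinality-constrained continuous knapsack problem, for which $1-1/e$ had been described as tight.

*Key words:* Content promotion, Greedy algorithm, Submodular maximization, Continuous knapsack, Dual fitting

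## 1. Introduction

A content platform can promote only a small part of its corpus at a time. It first chooses candidates and then divides its impressions among them. Lin et al. (2021) formulate these two decisions as the CGP problem, with rewards that include the adoptions caused by diffusion. They show that the optimal second-stage reward is monotone and submodular in the candidate set. The greedy algorithm therefore has the classical guarantee $1-1/e$.

That guarantee ignores a feature of the model: all candidates compete for the same impressions, and impressions are interchangeable. Greedy selection loses value when later candidates displace earlier ones. But a candidate that can displace many others would already have been attractive earlier. It is therefore natural to ask whether greedy selection can really lose a fraction $1/e$ and, if not, what its worst case is.

In this paper, we answer the question exactly. The worst-case loss is $0.271\ldots$.

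### 1.1. Contribution and organization

- **A stronger guarantee for the same algorithm.** Greedy selection is a $\rho$-approximation, with $0.7282<\rho<0.7286$. This holds for every $K$ and every tie-breaking rule, and individual contents may take any share of the budget.
- **Matching instances.** The worst-case ratio tends to $\rho$ as $K\to\infty$. The instances lie within the model of Lin et al. (2021).
- **An analysis at the level of impressions.** We distribute the greedy gains over individual impressions to construct a dual price for the budget. Besides comparing greedy choices with optimal contents, the argument compares early greedy choices with later ones.

Section 2 discusses earlier work. Section 3 defines the problem and the constant. Section 4 presents the guarantee, Section 5 gives the matching instances, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Literature Review

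Three lines of research are relevant: selection under a shared budget, analysis of greedy algorithms, and incremental maximization.

### 2.1. Selection under a shared budget

Lin et al. (2021) prove NP-hardness and submodularity for the CGP problem. The journal version (Lin et al. 2024) also obtains the greedy guarantee $1-1/e$. With capped linear rewards, the problem is the cardinality-constrained continuous knapsack problem of de Farias and Nemhauser (2003).

Bai and Cardonha (2023) allow concave piecewise-linear rewards. They give a fully polynomial-time approximation scheme, so our question concerns the greedy rule rather than approximability. They also prove the greedy guarantee $1-1/e$ and observe much better performance in experiments. They describe the guarantee as tight because the curvature of the objective equals one. Theorem 1 shows that it is not tight for their problem.

### 2.2. Analysis of greedy algorithms

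The ratio $1-1/e$ is exact for facility location (Cornuéjols et al. 1977) and for general monotone submodular functions (Nemhauser et al. 1978). The curvature bound of Conforti and Cornuéjols (1984) gives no improvement here, since a content can be displaced completely. Our proof uses dual fitting, in the tradition of Cornuéjols et al. (1977) and Jain et al. (2003). On our worst-case instances, the successive prices of the budget follow the iteration of Dinkelbach (1967).

### 2.3. Incremental maximization

Greedy selection produces one ranking for all values of $K$. Bienkowski et al. (2026) show that every monotone submodular function admits a ranking with competitive ratio about $1.373$. They use a different algorithm, and in that generality the ratio cannot be attained with polynomially many value queries.

Our $1/\rho$ agrees with their ratio to the stated precision, which suggests a common extremal problem. We have not established that the constants are equal, and we claim no priority for the number. Our contribution is that the ordinary greedy algorithm has exactly this ratio under a shared budget. The proof does not use their result.

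## 3. Problem Setup

### 3.1. Preliminaries of the CGP problem

Let $\mathcal V$ be a finite corpus with $|\mathcal V|\ge K$. Each content $v$ has a concave, nondecreasing, Lipschitz reward $f_v:[0,1]\to\mathbb R_+$ with $f_v(0)=0$. Define
$$U(S)=\max\Big\{\sum_{v\in S}f_v(x_v):\ \sum_{v\in S}x_v\le1,\ \boldsymbol x\ge0\Big\},\qquad \mathrm{OPT}_K=\max_{|S|\le K}U(S).$$

In Lin et al. (2021), $f_v(x)=-\lambda_vx^2+\mu_vx$ up to the cap $(1-A_v/m)/L$, and $f_v$ is constant beyond it. Here $m$ is the market size, $L$ is the number of slots per user, and $A_v$ is the number of past adopters. The coefficients are polynomials in the innovative and imitative parameters $p_v$ and $q_v$. When $q_v=0$, they reduce to $\lambda_v=0$ and $\mu_v=mLp_v$. Lemma 1 of that paper shows that $f_v$ is nondecreasing. As in its Algorithm 1, budget may remain unused when the caps sum to less than one.

The greedy algorithm starts from $S_0=\emptyset$. Write $\Delta_j(w)=U(S_j\cup\{w\})-U(S_j)$. Step $j$ adds a content $v_j\notin S_{j-1}$ that maximizes $\Delta_{j-1}$, with gain $\delta_j=\Delta_{j-1}(v_j)$.

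### 3.2. Motivation from a small instance

Let $K=7$. The corpus has one content with reward $21x$, three with reward $63\min\{x,1/3\}$, and seven with reward $119\min\{x,1/7\}$.

With unfavorable ties, greedy selection takes the first content and gains $21$. It then takes the next three, gaining $14$ each, and finally three of the last seven, gaining $8$ each. Its ratio is $87/119\approx0.731$. Each group displaces the previous one, and the worst case repeats this pattern with more groups.

### 3.3. The constant

For a chain $c_0<c_1<\dots<c_n<1$, put $\tau_k=\prod_{i=1}^k(1-c_{i-1}/c_i)$. For $1/4\le c<1$, define
$$\varphi(c)=\sup\Big\{\sum_{k=1}^n(1-c_k)\tau_k:\ n\ge0,\ c_0=c\Big\},\tag{1}$$
and let $\varphi(c)=0$ for $c\ge1$. Separating the first link of a chain gives
$$\varphi(c)=\sup_{c\le c'\le1}\Big(1-\frac c{c'}\Big)\big(1-c'+\varphi(c')\big)\qquad(c\le1).\tag{2}$$

**LEMMA 1.** *The function $\varphi$ is convex and nonincreasing, and $\varphi(c)\le(1-c)(c^{-1/4}-1)$ on $[1/4,1]$. It has a unique fixed point $\kappa$, and $0.2714<\kappa<0.2718$.*

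We set $\rho=1-\kappa$. Numerical evaluation gives $\rho\approx0.7285$, but the proofs use only the bounds in Lemma 1.

Write $u_+=\max\{u,0\}$. For $g\ge1$, define
$$\Phi(g)=\varphi(\kappa g),\quad b(g)=\frac{(1-\kappa g+\Phi(g))_+}{g},\quad Y(g)=(\rho g-1+\Phi(g))_+,\quad\psi(g)=\frac{Y(g)}g.$$
Let $Y(g)=0$ for $g<1$.

**LEMMA 2.** *The function $b$ is nonincreasing, and $\psi$ is nondecreasing with values in $[0,1]$. The function $Y$ is convex, nondecreasing and $\rho$-Lipschitz. For $g,G\ge1$:*

(i) $b(G)(G-g)\le\Phi(g)\le\kappa$;

(ii) $Y(g)+\psi(g)\le g-1$ *and* $\psi(g)\le\kappa g$;

(iii) $\psi(G)\le\rho-b(G)$ *if* $G\ge1/\rho$.

Both lemmas are proved in Appendix A.

## 4. Performance of Greedy Selection

### 4.1. Representation by impressions

An optimal second-stage allocation spends the budget on the largest marginal rewards $f_v'$. Identify the budget with $[0,1]$ and call its points *impressions*. Let $d_j(y)$ be the marginal reward earned by impression $y$ at time $j$, that is, after step $j$. Then $d_0=0$ and $U(S_j)=\int d_j$. Statements about impressions hold up to null sets, and $|J|$ denotes the measure of a set of impressions.

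At time $j$, rank the impressions from $0$ to $1$ by increasing $d_j$, breaking ties by position. Let $C_j(x)$ be the integral of $d_j$ over the lowest $x$ impressions. This is the loss from withdrawing budget $x$ from $S_j$, so
$$\Delta_j(w)=\max_{0\le x\le1}\{f_w(x)-C_j(x)\}\qquad(w\notin S_j).\tag{3}$$

Let $z_j$ attain this maximum for $\Delta_{j-1}(v_j)$. Step $j$ takes the set $I_j$ of the lowest $z_j$ impressions at time $j-1$. It gives the impression of rank $u\le z_j$ the new value $f'_{v_j}(u)$. With $\zeta_j=\operatorname{ess\,inf}d_j$, the optimality of $z_j$ gives
$$d_{j-1}\le\zeta_j\ \text{ on }I_j,\qquad f'_{v_j}\le\zeta_j\ \text{ on }(z_j,1].\tag{4}$$
In particular, $d_j$ and $C_j$ are nondecreasing in $j$, and $\delta_j$ is nonincreasing. This description is valid for any order of insertion, so it also recovers the submodularity of $U$.

### 4.2. Dual price and approximation guarantee

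Suppose that $\delta:=\delta_K>0$. For a price $\eta\ge0$, let $h_w(\eta)=\max_x\{f_w(x)-\eta x\}$. This function is continuous, nonincreasing, and zero for large $\eta$. Let $P\ge0$ be the smallest price such that
$$\rho h_{v_j}(P)\le\delta_j\quad(j\le K),\qquad\rho h_w(P)\le\delta\quad(w\notin S_K).\tag{5}$$
Define the *net gain* of step $j$ as $n_j=\delta_j-\max\{\delta,\rho h_{v_j}(P)\}\ge0$.

**PROPOSITION 1.** $\sum_{j=1}^Kn_j\ge\rho P$.

Appendix B contains the full proof, which has three parts.

1. We choose a stopping time and a reference content that is still unselected at that time.
2. We distribute the net gains of the early steps as credit on impressions. A displaced content was once preferred to the content displacing it, which limits the credit its impressions can lack. Recursion (2) says that the displacing step can pay for this deficit.
3. The remaining steps bring the total credit up to $\rho P$.

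**THEOREM 1.** *For every instance and every $K$, $U(S_K)\ge\rho\cdot\mathrm{OPT}_K$.*

*Proof of Theorem 1:* If $\delta_K=0$, all marginal gains vanish and $S_K$ is optimal by submodularity. Otherwise, let $|O|\le K$. Since $f_w(x)\le h_w(P)+Px$, we have
$$\begin{aligned}\rho U(O)&\le\rho P+\sum_{w\in O}\rho h_w(P)\\&\le\rho P+K\delta+\sum_{j=1}^K(\rho h_{v_j}(P)-\delta)_+\\&=\rho P+\sum_{j=1}^K(\delta_j-n_j)\ \le\ U(S_K).\end{aligned}$$
The second inequality follows from (5), and the last from Proposition 1. □

## 5. Worst-Case Instances

Let $\rho_K$ be the infimum of $U(S_K)/\mathrm{OPT}_K$ over all instances with $\mathrm{OPT}_K>0$ and all greedy runs.

**THEOREM 2.** *We have $\lim_{K\to\infty}\rho_K=\inf_K\rho_K=\rho$. This remains true for instances of the model of Lin et al. (2021), under any tie-breaking rule.*

*Proof of Theorem 2:* Fix $\epsilon\in(0,\kappa)$ and a chain with $c_0=\kappa$ and $\sum_{k\ge1}(1-c_k)\tau_k\ge\kappa-\epsilon$. Put
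$$N_0=K,\qquad N_k=\big\lceil N_{k-1}(1-c_{k-1}/c_k)\big\rceil-1,\qquad e_k=\sum_{i=k}^nc_iN_i,\qquad e_{n+1}=0.$$
Then $N_k/K\to\tau_k$, so every $N_k$ is positive for large $K$. For $k=0,\dots,n$, create $N_k$ contents of type $k$, each with reward $e_k\min\{x,1/N_k\}$.

Let $Q_k(\eta)=(e_k-\eta)/N_k$. For $k\ge1$,
$$Q_{k-1}(e_{k+1})=c_{k-1}+c_kN_k/N_{k-1}<c_k=Q_k(e_{k+1}).$$
Since $Q_k$ is steeper than $Q_{k-1}$, we get $Q_{k-1}<Q_k$ on $[0,e_{k+1}]$. Hence $Q_i(e_{k+1})<c_k$ for all $i<k$.

Suppose that the selected set consists of all contents of types above $k$ and fewer than $N_k$ contents of type $k$. The lowest value of an impression is then $e_{k+1}$, and it is taken on measure at least $1/N_k$. By (3), a remaining content of type $i\le k$ has gain $Q_i(e_{k+1})$. Thus greedy selection takes the types in the order $n,n-1,\dots,0$, and gains $c_k$ from each content of type $k$. Consequently,
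$$U(S_K)\le\kappa K+\sum_{k\ge1}(c_k-\kappa)N_k,\qquad\mathrm{OPT}_K\ge e_0=\kappa K+\sum_{k\ge1}c_kN_k.$$
By the choice of the chain,
$$\limsup_{K\to\infty}\rho_K\le1-\frac{\kappa\sum_{k\ge1}\tau_k}{\kappa+\sum_{k\ge1}c_k\tau_k}\le1-\kappa+\epsilon.$$
Theorem 1 gives the reverse bound.

To realize these rewards in the diffusion model, up to a common factor, take $L=1$ and let $m$ be a common multiple of the $N_k$. Give type $k$ the parameters $p_v=e_k/e_0$, $q_v=0$ and $A_v=m(1-1/N_k)$. All comparisons between types are strict, so tie-breaking is irrelevant. By continuity, the same limit holds if every $q_v$ is required to be positive. □

## 6. Conclusion

When candidates share one budget and have concave rewards, the worst-case ratio of greedy selection is $\rho=0.728\ldots$. The greedy order does not depend on $K$, so every prefix of it has this guarantee. Lazy evaluation makes the same choices and inherits the bound.

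Three questions remain. First, our proof assumes exact greedy choices, so it does not cover the decreasing-threshold variant of Lin et al. (2021) with $\epsilon>0$. Second, we have not determined $\rho_K$ for each fixed $K$. Third, it would be useful to know how the ratio changes when several user types have separate budgets.

## References

Bai, M. and Cardonha, C. (2023). Cardinality-constrained continuous knapsack problem with concave piecewise-linear utilities. arXiv:2302.03781.

Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., and Lutz, A. (2026). Incremental submodular maximization: Better than greedy. arXiv:2606.28558.

Conforti, M. and Cornuéjols, G. (1984). Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274.

Cornuéjols, G., Fisher, M. L., and Nemhauser, G. L. (1977). Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810.

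de Farias, I. R. and Nemhauser, G. L. (2003). A polyhedral study of the cardinality constrained knapsack problem. *Mathematical Programming*, 96:439–467.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13(7):492–498.

Jain, K., Mahdian, M., Markakis, E., Saberi, A., and Vazirani, V. V. (2003). Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50(6):795–824.

Lin, Y., Wang, M., Shen, Z.-J. M., Zhang, H., and Zhang, R. (2021). Content promotion for online content platforms with network diffusion effect. Working paper.

Lin, Y., Wang, M., Zhang, H., Zhang, R., and Shen, Z.-J. M. (2024). Content promotion for online content platforms with the diffusion effect. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0172.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294.

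## Appendix A: Proofs in Section 3

*Proof of Lemma 1:* By induction on the length of a chain, the upper bound follows from
$$(1-c/c')(1-c')(c')^{-1/4}\le(1-c)(c^{-1/4}-1),\qquad\tfrac14\le c<c'<1.$$
Write $c=e^{-4z}$ and $c'=e^{-2(z+w)}$, where $|w|<z$, and let $S=\sinh^2z\le1/8$. The inequality becomes
$$e^{w/2}\Big(1-\frac{\sinh^2w}{S}\Big)\le\frac{\cosh z}{\cosh(z/2)}.$$
Its left side is at most
$$e^{w/2-w^2/S}\le e^{S/16}\le(1+S)^{1/4}=\sqrt{\cosh z},$$
which suffices because $\cosh^2(z/2)\le\cosh z$.

By (2), $\varphi$ is a supremum of nonnegative multiples of the functions $c\mapsto(1-c/c')_+$. It is therefore convex and nonincreasing, and it is continuous on $(1/4,\infty)$. The chain $(0.2714,\,0.494,\,0.692,\,0.828,\,0.91)$ gives $\varphi(0.2714)>0.2715$. Hence there is a unique fixed point, and $\kappa>0.2714$.

It remains to show that $\varphi(1/3.68)\le1/3.68$. By (2) and the upper bound, it suffices that $1/c+c^{1/4}/(1-c)\ge3.68$ on $(0,1)$. This is equivalent to
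$$c^{1/4}+3.68c+1/c\ge4.68.$$
The left side is convex on $(0,1)$, with second derivative above $15$ on $(0,1/2]$. At $c=1/2$, its value exceeds $4.6808$ and its derivative lies in $(0,0.101)$. Its minimum is thus at least $4.6808-0.101^2/30>4.68$. □

*Proof of Lemma 2:* The monotonicity, convexity and Lipschitz claims follow from Lemma 1 and $Y(1)=0$. Recursion (2) gives $\Phi(g)=\sup_{G\ge1}b(G)(G-g)$, and $\Phi(1)=\kappa$. This proves (i).

For (ii), we first show that
$$b(G)(G-g)\le\kappa g+1-\sqrt g.\tag{6}$$
Let $\beta=b(G)+\kappa$. If $\beta\ge1/2$, then (i) gives $b(G)(G-g)\le\kappa g-\beta(g-1)$, which implies (6).

If $\beta<1/2$ and $b(G)>0$, then $\beta G=1+\Phi(G)$. So $G>2$ and $\Phi(G)\le\varphi(0.54)<0.08$, and therefore
$$b(G)G=\Big(1-\frac\kappa\beta\Big)(1+\Phi(G))\le1.08\Big(1-\frac{0.27}\beta\Big)\le1-\frac1{4\beta}.$$
The bound $b(G)G\le1-1/(4\beta)$ also holds if $b(G)=0$. Now (6) follows from $\beta g+1/(4\beta)\ge\sqrt g$.

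Inequality (6) gives $Y(g)\le g-\sqrt g$. Hence $\psi(g)\le1-1/\sqrt g\le\sqrt g-1\le g/4$, and both parts of (ii) follow.

For (iii), $\kappa G>0.37$ gives $\Phi(G)\le\varphi(0.37)<0.18<\kappa G/2$. If $b(G)>0$, then
$$(\rho-b(G))G=G-1-\Phi(G)\ge\rho G-1+\Phi(G)=Y(G).$$
If $b(G)=0$, then $Y(G)=\rho G-1$ and the claim is immediate. □

## Appendix B: Proofs in Section 4

We prove Proposition 1. It is trivial for $P=0$, so assume $P>0$.

### B.1. Reference content and stopping time

Some constraint in (5) is tight. If it belongs to a content $w\notin S_K$, append $v_{K+1}=w$ to the greedy list, with $\delta_{K+1}=\delta$ and $n_{K+1}=0$. For every index $j$ in the list,
$$\Delta_{j-1}(w)\le\delta_j\qquad(w\notin S_{j-1}).\tag{7}$$

For a content $w$ with $h_w(P)>0$, let $x_w>0$ maximize $f_w(x)-Px$, and set $\theta_w=P+\kappa h_w(P)/x_w$. Call $w$ *open at time $i$* if $|\{d_i<\theta_w\}|\ge x_w$. Every such content is open at time $0$, and it cannot reopen once it ceases to be open.

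By (3), an open content $w\notin S_i$ has $\Delta_i(w)>\rho h_w(P)$. So the content with the tight constraint is not open just before its own step. We may therefore let $k$ be the first index such that $\rho h_{v_k}(P)\ge\delta$ and $v_k$ is not open at time $k-1$. Write $v=v_k$, and rescale all rewards and prices so that $\rho h_v(P)=1$. Then $\delta\le1$.

Call step $j$ and its content *heavy* if $\rho h_{v_j}(P)\ge1$, and *light* otherwise. Thus
$$n_j=\delta_j-\rho h_{v_j}(P)\ \text{ for heavy }j,\qquad n_j\ge\delta_j-1\ \text{ for light }j.$$

Let $t$ be the first time such that $v$ is not open at time $t$ and step $t+1$ is either light or equal to $k$. Then $1\le t<k$. The choices of $k$ and $t$ have two consequences:

- For heavy $j\le t$, the content $v_j$ is open at time $j-1$.
- For light $j\le t$, the content $v$ is open at time $j-1$.

Moreover, (7) gives
$$n_{t+1}\ge(\Delta_t(v)-1)_+.\tag{8}$$

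The *width* of a heavy content $w$ is $\omega_w=x_w/(\rho h_w(P))\le x_w$. In particular, $\omega_v=x_v$. By definition and by concavity,
$$\theta_w=P+\frac{\kappa}{\rho\omega_w},\qquad f_w(x)\ge x\Big(P+\frac1{\rho\omega_w}\Big)\quad(x\le x_w).\tag{9}$$

For $j\le t$, let $\sigma_j$ be the largest width among $v$ and the heavy contents of steps $j+1,\dots,t$. Let $r$ be the last light step $j\le t$ with $z_j>\sigma_j$, and let $r=0$ if there is none. Put
$$\sigma=\sigma_r,\qquad\ell(\eta)=\frac1\rho+\sigma(P-\eta),\qquad\theta=P+\frac\kappa{\rho\sigma},\qquad g_j=\ell(d_j).$$
Note that $\ell(\theta)=1$, and that large values of $g_j$ correspond to low impressions.

We now distribute the net gains as nonnegative *credit* on impressions, so that the payments of step $j$ integrate to at most $n_j$. Let $\chi(y)$ denote the credit accumulated so far.

### B.2. The first $r$ steps

**LEMMA 3.** *Steps $1,\dots,r$ can pay so that $\chi\ge\rho P-Y(g_r)/\sigma$ everywhere. If $r\ge1$, there is also a number $G>1/\rho$ such that:*

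(i) *$g_r\le G$ everywhere, and the mean of $g_r$ on $I_r$ is at most $(1-\sigma/z_r)G$;*

(ii) *if $\zeta_r\le\theta$, then $\chi\ge\rho P+(\rho-b(G))(1-g_r)/\sigma$ on $I_r$.*

*Proof of Lemma 3:* If $r=0$, then $Y(g_0)\ge\rho g_0-1=\rho\sigma P$ and the claim holds. Assume $r\ge1$.

**Comparison lines.** Let $F_j(\eta)=f_{v_j}(z_j)-z_j\eta$ and $\pi_j=C_{j-1}(z_j)/z_j$. Then $F_j(\pi_j)=\delta_j$ and $\zeta_{j-1}\le\pi_j\le\zeta_j$.

Define lines $\ell_j$, with slopes $-s_j$, backward from $\ell_r=\ell$:
$$\ell_{j-1}=F_j\ \text{ if }z_j>s_j,\qquad\ell_{j-1}=\ell_j\ \text{ otherwise}.$$
Thus $s_{j-1}\ge z_j$. For $j<r$, the line $\ell_j$ equals $F_{j'}$ for some $j'\in(j,r]$.

Write $M_i(\ell_j)=\ell_j(0)-C_i(s_j)$. By (3), (7) and (9), we have $M_{j-1}(\ell_j)\le\delta_j$. Hence, whenever $z_j>s_j$,
$$F_j(\eta)-\ell_j(\eta)\ge(z_j-s_j)(\hat\pi_j-\eta),\qquad\text{where }\hat\pi_j=\frac{C_{j-1}(z_j)-C_{j-1}(s_j)}{z_j-s_j}.\tag{10}$$

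**A price for each step.** For $1\le j\le r$, let $\xi_j$ be the essential supremum of $d_{j-1}$ on the lowest $s_j$ impressions. In (10), $\hat\pi_j\ge\max\{\xi_j,\pi_j\}$. Define
$$\eta_j=\min\{\xi_j,\ C_j(s_j)/s_j\},\qquad G_j=\ell_j(\eta_j).$$
Since $C_{j-1}(s_j)\le s_j\eta_j\le C_j(s_j)$,
$$M_j(\ell_j)\le G_j\le M_{j-1}(\ell_j)\le\delta_j.$$
Also $M_{j-1}(\ell_{j-1})\ge M_{j-1}(\ell_j)$, because $M_{j-1}(F_j)=\delta_j$. So $G_j$ is nonincreasing in $j$.

Step $r$ is light, so $F_r(P)<1/\rho=\ell(P)$, and (10) gives $\xi_r<P$. By (4), $\xi_r\le\zeta_r$, so $\eta_r=\xi_r$. Thus $G:=G_r>1/\rho$. It follows that $\delta_j>1/\rho$ for all $j\le r$. By Lemma 2, the numbers $b_j=b(G_j)$ are nondecreasing and at most $\rho$.

The part of the gain $\delta_j$ that lies above the price $\eta_j$ is at least $G_j$:
$$\int\big[(d_j-\eta_j)_+-(d_{j-1}-\eta_j)_+\big]\ge G_j.\tag{11}$$
Indeed, replacing $\eta_j$ by $\xi_j$ can only decrease the left side. The resulting integral is
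$$\begin{aligned}\delta_j+\int(\xi_j-d_j)_+-\int(\xi_j-d_{j-1})_+&\ge\delta_j+s_j(\xi_j-\eta_j)-\big(s_j\xi_j-C_{j-1}(s_j)\big)\\&=\delta_j+G_j-M_{j-1}(\ell_j)\ \ge\ G_j.\end{aligned}$$
Since $d_r\ge\eta_r$, inequality (11) with $j=r$ proves (i).

**The deficit of an impression.** Let $V_0=0$ and $V_j(\eta)=\max_{1\le i\le j}b_i(\eta-\eta_i)_+$. We claim that
$$s_jV_j(\eta)\le\Phi(\ell_j(\eta))\qquad\text{whenever }\ell_j(\eta)\ge1.\tag{12}$$
Suppose that $i<j$ and $z_j>s_j$. Then $\ell_i=F_{j'}$ for some $j'\in(i,j]$, so
$$\eta_i\le C_i(z_{j'})/z_{j'}\le\pi_{j'}\le\pi_j.$$
By (10), $\ell_j(\eta_i)\le\ell_{j-1}(\eta_i)$. The line is unchanged at all other steps, so $\ell_j(\eta_i)\le G_i$ for all $i\le j$. Therefore $s_j(\eta-\eta_i)\le G_i-\ell_j(\eta)$, and Lemma 2(i) gives (12).

We maintain the invariant
$$\chi\ge\min\{\rho P,\ \rho d_j-V_j(d_j)\}\qquad\text{at time }j.\tag{13}$$
It holds at time $0$. Since $V_j\ge V_{j-1}$, step $j$ needs to pay only on $I_j$.

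**Light steps.** Let $\Lambda_j(\eta)=\rho\eta-b_j(\eta-\eta_j)_+$, a nondecreasing function. Pay each impression of $I_j$ the amount
$$V_{j-1}(\eta_j)+\Lambda_j(d_j)-\Lambda_j(d_{j-1}).$$
We have $\ell_{j-1}(\eta_j)\ge G_j$, using (10) if the line changes. So (12) gives $z_jV_{j-1}(\eta_j)\le\Phi(G_j)$. By (11) and the definition of $b$, the total payment is at most
$$\Phi(G_j)+\rho\delta_j-b_jG_j\le\rho\delta_j+\kappa G_j-1\le\delta_j-1\le n_j.$$
The slopes of $V_{j-1}$ lie in $[0,b_j]$. Hence the credit before the payment is at least
$$\min\{\rho P,\ \Lambda_j(d_{j-1})-V_{j-1}(\eta_j)\}.\tag{14}$$
After the payment it is at least $\min\{\rho P,\Lambda_j(d_j)\}$, which implies (13).

**Heavy steps.** Here $j<r$, so $\zeta_j\le\xi_r<P$. By (4), $h_{v_j}(P)=\int_{I_j}(d_j-P)_+$, and therefore
$$n_j=\kappa\delta_j+\rho\int_{I_j}(\min\{d_j,P\}-d_{j-1}).$$
We check that $\ell_{j-1}(\zeta_j)\ge1$. If $\ell_{j-1}=F_j$, this value is $\int_{I_j}(d_j-\zeta_j)\ge h_{v_j}(P)\ge1$. Otherwise $\ell_{j-1}=F_{j'}$ with $j<j'\le r$, and the value is at least $F_{j'}(\pi_{j'})=\delta_{j'}\ge1$.

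By (12), $z_jV_{j-1}(\zeta_j)\le\kappa\le\kappa\delta_j$. The step can thus pay $V_{j-1}(\zeta_j)+\rho(\min\{d_j,P\}-d_{j-1})$ on $I_j$. This gives $\chi\ge\rho\min\{d_j,P\}$ there, which implies (13).

**The credit at time $r$.** If $g=\ell(\eta)\ge1$, then (12) yields
$$\rho\eta-V_r(\eta)\ge\rho P+\frac{1-\rho g-\Phi(g)}\sigma\ge\rho P-\frac{Y(g)}\sigma.$$
The left side is nondecreasing in $\eta$, so it is at least $\rho P$ when $\ell(\eta)<1$. Together with (13), this proves the first assertion.

For (ii), note that $d_{r-1}\le\zeta_r\le\theta$ on $I_r$. By Lemma 2(i),
$$\Lambda_r(\theta)=\rho P+\frac{\kappa-b(G)(G-1)}{\sigma}\ge\rho P.$$
Adding the payment of step $r$ to (14) therefore gives $\chi\ge\rho P+\Lambda_r(d_r)-\Lambda_r(\theta)$ on $I_r$. Both $d_r$ and $\theta$ are at least $\eta_r$, so this is the bound in (ii). □

### B.3. The remaining steps

*Proof of Proposition 1:* It suffices to arrange the payments of steps $1,\dots,t$ so that
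$$\int\chi+n_{t+1}\ge\rho P.\tag{15}$$
Start from the payments of Lemma 3. For each $j\in(r,t]$, we define a set $J_j$ of lowest impressions at time $j-1$.

If $j$ is light, let $J_j$ have measure $\sigma_j$, so that $I_j\subseteq J_j$. Let $w$ be a content whose width defines $\sigma_j$. By (3), (7) and (9),
$$n_j\ge\int_{J_j}(\theta_w-d_{j-1}).$$

If $j$ is heavy, let $w=v_j$ and let $J_j$ have measure $x_w$. On $I_j\setminus J_j$ we have $d_j\le P$, by the choice of $x_w$. Moreover,
$$\delta_j-h_w(P)\ge\int_{J_j}(P-d_{j-1})+\int_{I_j\setminus J_j}(d_j-d_{j-1}).\tag{16}$$
This is an equality if $z_j\ge x_w$, and it follows from (3) otherwise. Adding $\kappa h_w(P)$ to both sides gives
$$n_j\ge\int_{J_j}(\theta_w-d_{j-1})+\int_{I_j\setminus J_j}(d_j-d_{j-1}).$$

In both cases, $w$ is open at time $j-1$, so $d_{j-1}<\theta_w$ on $J_j$. Also $\theta_w\ge\theta$. Hence step $j$ can pay
$$(g_{j-1}-1)_+/\sigma\ \text{ on }J_j,\qquad\rho(d_j-d_{j-1})\ \text{ on }I_j\setminus J_j.\tag{17}$$
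By Lemma 2, these payments give $\chi\ge\rho P$ on $J_j$ and preserve $\chi\ge\rho P-Y(g_j)/\sigma$ everywhere.

Let $J=\bigcup_{r<j\le t}J_j$ and $H=\{g_t>1\}\setminus J$. If $|H|=0$, then $\chi\ge\rho P$ everywhere and (15) holds. Otherwise, put
$$\Gamma=\operatorname{ess\,sup}_Hg_t>1,\qquad a=\psi(\Gamma)\in[0,1].$$
Each $J_j$ consists of lowest impressions and is disjoint from $H$, so $g_{j-1}\ge\Gamma$ on $J_j$. By Lemma 2(ii),
$$\chi\ge\rho P+a/\sigma\qquad\text{on }J.\tag{18}$$

Since $v$ is not open at time $t$ and $\theta\le\theta_v$, we have $|H|<x_v\le\sigma$. By (3) and (9), every set $Z$ with $|Z|\le x_v$ satisfies
$$\Delta_i(v)\ge\frac1\sigma\int_Z(g_i)_+\qquad(i\le t).\tag{19}$$
For such a set $Z\supseteq H$, define
$$E=\sigma(\chi-\rho P)+a(g_t)_+\mathbb 1_Z.$$
Then $E\ge0$ everywhere, because $Y(g_t)\le ag_t$ on $H$. By (8) and (19),
$$\int\chi+n_{t+1}\ge\rho P+\frac1\sigma\int E-a.$$
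So (15) holds whenever $E\ge a$ on a set of measure $\sigma$.

**Case 1: some $J_j$ has measure at least $\sigma$.** Take $Z=H$ and apply (18).

Outside Case 1, every heavy step in $(r,t]$ has width below $\sigma$. Hence $\sigma=x_v$, and $\sigma_j=\sigma$ for $r\le j\le t$. There is then no light step in $(r,t]$.

**Case 2: Case 1 fails and $t>r$.** Let $B=\{g_r>1\}$, which contains $H\cup J$. Choose a set $T$ of measure $\sigma$ as follows.

- If $|B|\ge\sigma$, let $T$ be the lowest $\sigma$ impressions at time $r$, and take $Z=H$.
- If $|B|<\sigma$, then $r\ge1$. Complete $B$ to $T$ with impressions from $I_r$, and take $Z=T$.

In either case, $J_{r+1}\subseteq T$. The heavy step $r+1$ has net gain $\kappa\delta_{r+1}+\rho(\delta_{r+1}-h_{v_{r+1}}(P))$. By (7), (16) and (19), it can pay
$$\kappa(g_r)_+/\sigma\ \text{ on }T,\qquad\rho(P-d_r)\ \text{ on }J_{r+1},\qquad\rho(d_{r+1}-d_r)\ \text{ on }I_{r+1}\setminus J_{r+1}.$$
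On $J_{r+1}$, the first two amounts sum to $(g_r-1)/\sigma$. So the step can pay (17) and an additional $\kappa(g_r)_+/\sigma$ on $T\setminus J_{r+1}$. With this payment, we verify that $E\ge a$ on $T$.

- On $T\cap J$, this follows from (18).
- An impression in $(T\cap B)\setminus J$ can only have been raised to a value at most $P$, so it belongs to $H$. Write $g=g_t\le g_r$. Then $E\ge-Y(g)+\kappa g+ag\ge a$, because
$$Y(g)=(g-1)\psi(g)+\psi(g)\le(g-1)a+\kappa g.$$
- An impression in $T\setminus B$ lies in $I_r\cap Z$ and is unchanged after step $r$. Lemma 3(ii) applies because $|B|>0$. Since $\rho-b(G)\ge\psi(G)\ge a$, we get $E\ge a(1-g_r)+a(g_r)_+\ge a$.

**Case 3: $t=r$.** Here $r\ge1$ and $H=\{g_r>1\}$, with $0<|H|<\sigma=x_v<z_r$. We prove (15) directly. Put
$$H'=H\setminus I_r,\qquad\alpha=\frac{|H'|}\sigma,\qquad D=\frac1\sigma\int_{H'}(g_r-1)\le\alpha(G-1).$$
Let $\bar g$ be the mean of $g_r$ on $I_r$. Lemma 3 and the convexity of $Y$ give
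$$\rho P-\int\chi\le\frac{Y(G)}{G-1}D+(\rho-b(G))(\bar g-1)\frac{z_r}\sigma.\tag{20}$$

Suppose first that $\bar g\ge1$. The right side of (20) is then at most $\sigma^{-1}\int_{H\cup I_r}(g_r-1)$. Restricting this integral to a set $Z$ with $H\subseteq Z\subseteq H\cup I_r$ and $|Z|=\sigma$ cannot decrease it. By (19), it is at most $\Delta_t(v)-1$, and (8) gives (15).

Now suppose that $\bar g<1$, and let $\gamma=\bar g_+$. Lemma 3(i) gives $z_r/\sigma\ge G/(G-\gamma)$. By Lemma 2(iii), the right side of (20) is at most
$$\frac{Y(G)}{G-\gamma}\,W,\qquad\text{where }W=\frac{G-\gamma}{G-1}D-(1-\gamma).$$
The factor multiplying $W$ lies in $[0,1]$. Let $Z$ consist of $H'$ and the $(1-\alpha)\sigma$ impressions of $I_r$ with the largest $g_r$. The mean of $(g_r)_+$ on the latter set is at least $\gamma$, so (19) gives
$$\Delta_t(v)-1\ge D-(1-\alpha)(1-\gamma)\ge W.$$
By (8), $n_{t+1}\ge W_+$. This proves (15) in the last case. □
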